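\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}
\newcommand{\val}{\mathrm{val}}
\newcommand{\halve}{\texttt{halve}}
\newcommand{\descend}{\texttt{descend}}

\title{Optimal Strategy Synthesis in Mean Payoff Games in $O(|V|^{18}|E|\sqrt{W})$ Time,\\ and in $O(|V||E|W)$ Time for Bounded Denominators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comin and Rizzi solve the Value Problem and Optimal Strategy Synthesis in Mean Payoff Games in $O(n^2mW)$ time, for $n$ vertices, $m$ arcs and integer weights of absolute value at most $W$. We give two deterministic algorithms for the same problems.

The first has a sublinear dependence on $W$. Its parameters can be set to give time $O(n^{18}mW^{1/2})$, $O(n^{24.5}mW^{1/4})$, $O(n^{30.25}mW^{1/8})$ or $O(n^{47.04}mW^{1/64})$. For $n^{31}\le W\le n^{600}$, the best of these worst-case bounds is polynomially smaller than both $O(n^2mW)$ and the recent strongly polynomial bound $O(m+n^{58.70})$.

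The second runs in linear space and in time $O\big(nW\sum_i\deg(i)\,q(i)\big)$, where $q(i)\le n$ is the denominator of the value of vertex $i$. This is always $O(n^2mW)$, and it matches the $O(nmW)$ bound for Energy Games when the denominators are bounded. For $W\le n^{30}$ we do not improve the worst case.
\end{abstract}

\section{Introduction}

In a \emph{Mean Payoff Game} (MPG) $\Gamma=(V,E,w,\langle V_0,V_1\rangle)$, two players push a pebble forever along the arcs of a finite directed graph with weights $w:E\to\mathbb Z$. Player~0 picks the next arc at the vertices of $V_0$, and Player~1 picks it at those of $V_1$. Player~0 wants the long-run average weight to be large, and Player~1 wants it to be small. Every vertex has a \emph{value}, which both players can secure with positional strategies~\cite{EM79}. The \emph{Value Problem} asks for all the values, and \emph{Optimal Strategy Synthesis} asks for such strategies. We write $n=|V|$ and $m=|E|$, and let $W\ge1$ be the largest absolute weight.

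Gurvich, Karzanov and Khachiyan~\cite{GKK88} solved these games by potential transformations. Zwick and Paterson~\cite{ZP96} computed the values in $O(n^3mW)$ time. Brim \emph{et al.}~\cite{BC11} solved Energy Games (EGs) in $O(nmW)$ time and deduced an $O(n^2mW\log(nW))$ bound for both problems. Comin and Rizzi removed the logarithm~\cite{CR15}. They then gave an $O(n^2mW)$ algorithm whose cost, apart from sorting, is governed by the number of energy-liftings that it performs~\cite{CR16}, and asked whether the time for EGs can be matched.

In 2026, OpenAI gave a deterministic quasi-polynomial algorithm~\cite{OAI26}. OpenAI also obtained a strongly polynomial one, which is described and refined by Comin~\cite{Com26}. Comin proves a bound of $O(m+n^{175})$ operations, and derives $O(m+n^{58.70})$ from a search procedure of Hajiaghayi and Mittal. The latter is the best explicit polynomial bound for MPGs that we have found in the literature. Since these degrees are high, bounds depending on $W$ still matter when $W$ is polynomial in $n$.

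\paragraph{Contribution.} We reduce two different factors of the bound $O(n^2mW)$.

\begin{itemize}
\item \emph{A Sublinear Dependence on $W$ by Recursive Halving.}
\end{itemize}
Fix $\theta=0.72$ and $\eta=0.898$. Call a pair of constants $\alpha\in(0,1)$, $\beta>0$ \emph{admissible} if
\begin{equation}\label{eq:adm}
2^{-\alpha}+2^{-\alpha}\eta^{\beta}+8^{1-\alpha}\theta^{\beta/2}<1 .
\end{equation}
Every $\alpha\in(0,1)$ belongs to an admissible pair.

\begin{Thm}\label{thm:root}
Let $(\alpha,\beta)$ be admissible. The values of an MPG, and optimal positional strategies for both players, can be computed deterministically in $O(n^{\beta+2\alpha}\,m\,W^{\alpha})$ time and $O(m+n\log(nW))$ space. The pairs $(\frac12,17)$, $(\frac14,24)$, $(\frac18,30)$ and $(\frac1{64},47)$ are admissible.
\end{Thm}

The closest earlier work is the quasi-polynomial recursion of~\cite{OAI26}, which descends from Parys's algorithm for parity games~\cite{Par19}. From~\cite{OAI26} we take the witnesses of bounded mass, their translation into smaller boxes, and the pattern of two passes, one provisional call and a change of masses. There, the passes run until they are stationary, which may take $2(1024n+1)$ recursive calls. Our contribution is an analysis showing that \emph{eight} calls suffice: a set of large mass that comes close to the top of a witness stays close until another such set replaces it. Our calls also return points instead of labels, which keeps the constants small.

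\begin{itemize}
\item \emph{A Bound in Terms of the Denominators of the Values.}
\end{itemize}
Let $q(i)$ be the denominator of the value of $i$ in lowest terms. It divides the length of the cycle reached from $i$ under optimal positional play.

\begin{Thm}\label{thm:den}
The values of an MPG, and optimal positional strategies for both players, can be computed deterministically in $O\big(nW\sum_{i\in V}\deg(i)\,q(i)\big)$ time and $O(n+m)$ space. The denominators need not be known in advance.
\end{Thm}

This is a short refinement of the amortized scan of~\cite{CR15}. It gives the running time asked for in~\cite{CR16} whenever the denominators are bounded. The algorithm of~\cite{CR16} can need $\Omega(n^2mW)$ time even when all values are integers (Remark~\ref{rem:gap}).

\begin{table}[h]
\centering
\caption{Time for the Value Problem and Optimal Strategy Synthesis.}\label{tab}
\begin{tabular}{|l|l|}
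\hline
Theorem~\ref{thm:root} & $O(n^{18}mW^{1/2})$, \ $O(n^{24.5}mW^{1/4})$,\\
 & $O(n^{30.25}mW^{1/8})$, \ $O(n^{47.04}mW^{1/64})$\\
Theorem~\ref{thm:den} & $O\big(nW\sum_i\deg(i)\,q(i)\big)$\\
\cite{Com26} & $O(m+n^{58.70})$\\
\cite{CR15,CR16} & $O(n^2mW)$\\
\cite{BC11} & $O(n^2mW\log(nW))$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab} compares the bounds. With $\alpha=\frac14$, Theorem~\ref{thm:root} is polynomially below both $n^2mW$ and $n^{58.70}$ for $n^{31}\le W\le n^{128}$. With $\alpha=\frac1{64}$, the same holds for $n^{46}\le W\le n^{600}$. For instance, at $W=n^{40}$ the bound drops from $n^{42}m$ to $n^{34.5}m$. Comin~\cite{Com26} also obtains $O(m+n^{40}(d+1))$ for parity games with $d$ priorities, which suggests that about $n^{40}\log(nW)$ operations may suffice for MPGs. Theorem~\ref{thm:root} is below that bound too when $W\le n^{60}$.

Neither theorem improves the worst case for all parameters. For $W\le n^{30}$ our gain depends on the instance, and for superpolynomial $W$ the polynomial algorithms are faster.

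\paragraph{Organization.} Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:rew} reduces both problems to computing one vector in a box. Sections~\ref{sec:root} and~\ref{sec:den} prove Theorems~\ref{thm:root} and~\ref{thm:den}. Section~\ref{sec:con} concludes.

\section{Notation and Preliminaries}\label{sec:pre}

Every vertex has an outgoing arc, so $n\le m\le n^2$. We write $\deg(i)$ for the in-degree of $i$ plus its out-degree, and $\Gamma[X]$ for the sub-arena induced by $X\subseteq V$. Inequalities between vectors, strict ones included, are meant in every coordinate. A scalar also denotes the corresponding constant vector. Time and space are counted in operations on words of $O(\log(nW))$ bits.

\subsection{Mean Payoff Games}

We use the following standard facts~\cite{EM79,ZP96}. Each player has a positional strategy that secures the value $\val(i)$ from every vertex $i$. Each value is the mean weight of a simple cycle. Hence it lies in $\mathcal S_n$, where $\mathcal S_Q$ denotes the set of fractions in $[-W,W]$ with denominator at most $Q$. A positional strategy of Player~0 secures $\lambda$ from $i$ if and only if all the cycles that it leaves reachable from $i$ have mean at least $\lambda$. The symmetric statement holds for Player~1.

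The \emph{dual} game swaps the owners and negates the weights; its values are $-\val$. The set $\mathcal S_Q$ has $O(Q^2W)$ elements. The Farey recurrence lists them in increasing order, in constant time per element and constant space~\cite{GKP94}.

A \emph{class} is a maximal set of vertices having the same value. The next lemma is well known~\cite{GKK88}.

\begin{Lem}\label{lem:class}
If $X$ is a nonempty union of classes, then $\Gamma[X]$ is an MPG in which every vertex keeps its value. Positional strategies that are optimal in the individual classes together form an optimal strategy in $\Gamma$.
\end{Lem}
\begin{proof}
The value cannot increase along an arc leaving $V_0$, nor decrease along an arc leaving $V_1$. Optimal positional strategies use only arcs that preserve it. They are therefore available in $\Gamma[X]$ and secure the same values there.

Now fix an optimal positional strategy of Player~0 in each class. The value never decreases along the remaining arcs. So every cycle reachable from $i$ lies within one class, of value at least $\val(i)$, and its mean is at least that value. The case of Player~1 is dual.
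\end{proof}

\subsection{Energy Games and Value-Iteration}

For $\lambda=N/D\in[-W,W]$, let $f_\lambda(i)\in[0,\infty]$ be the least initial credit with which Player~0, starting from $i$, can keep the credit plus the accumulated weight $w-\lambda$ nonnegative forever. By definition, $f_\lambda$ is nondecreasing in $\lambda$. Applied to the integer weights $Dw-N$, the known results read as follows.

\begin{Prop}[\cite{BC11}; \cite{CR16}, Remark~1]\label{prop:vi}
We have $f_\lambda(i)<\infty$ if and only if $\val(i)\ge\lambda$. In that case $f_\lambda(i)$ is a multiple of $1/D$ in $[0,2nW]$. Value-Iteration computes $f_\lambda$ from any vector $0\le g\le f_\lambda$ whose finite entries are such multiples. It takes $O(m)$ time plus $O(\deg(i))$ for each lifting of a vertex $i$. A lifting raises the entry by at least $1/D$, and an entry exceeding $2nW$ is set to $\infty$. A positional strategy securing $\lambda$ wherever $f_\lambda$ is finite is then found in $O(m)$ time.
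\end{Prop}

\section{Values and Optimal Strategies from Boxes}\label{sec:rew}

Fix a threshold $\lambda=N/D\in\mathcal S_n$. Put $w'=Dw-N$ and $U=2nW$, so that $|w'|\le U$. Define $F:\mathbb R^V\to\mathbb R^V$ by
\[
F_i(x)=\begin{cases}
\max_{(i,j)\in E}\,\big(w'(i,j)+x_j\big), & i\in V_0,\\
\min_{(i,j)\in E}\,\big(w'(i,j)+x_j\big), & i\in V_1.
\end{cases}
\]
This map is monotone and continuous, and $F(x+t)=F(x)+t$ for every scalar $t$.

For integer vectors $l\le g$, the procedure $\descend(l,g)$ starts from $h=g$. While some $i$ has $h_i>l_i$ and $F_i(h)<h_i$, it decreases $h_i$ by one. It then returns $h$.

\begin{Lem}\label{lem:desc}
The vector $h=\descend(l,g)$ is computed in $O\big(m+\sum_i\deg(i)(g_i-h_i)\big)$ time, and the following hold.
\begin{enumerate}
\item[(a)] $h_i\le F_i(h)$ whenever $h_i>l_i$.
\item[(b)] If a real vector $u\le g$ has $u_i\le F_i(u)$ whenever $u_i>l_i$, then $u\le h$.
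\item[(c)] If a real vector $v\ge l$ has $v_i>F_i(v)$ whenever $v_i<g_i$, then $h\le v$.
\end{enumerate}
\end{Lem}
\begin{proof}
For each $i$, maintain the number of arcs $(i,j)$ with $w'(i,j)+h_j\ge h_i$. This counter tells whether $F_i(h)<h_i$. After a decrease of $h_i$, all counters are updated in $O(\deg(i))$ time. This gives the time bound, and (a) is the stopping condition.

For (b), we check that $u\le h$ is preserved when $h_i$ is decreased. Either $u_i\le l_i\le h_i-1$, or $u_i\le F_i(u)\le F_i(h)\le h_i-1$.

For (c), suppose that $t=\max_j(h_j-v_j)$ is positive and attained at $i$. Then $h_i>v_i\ge l_i$ and $v_i<h_i\le g_i$. Hence $h_i\le F_i(h)\le F_i(v)+t<v_i+t=h_i$, a contradiction.
\end{proof}

Let $M$ be the least power of two exceeding $(n+1)(U+1)$, so that $M=O(n^2W)$. The \emph{box solution} is $h^*=\descend(0,M)$.

\begin{Lem}\label{lem:bar}
There is a real vector $\bar h$ with $h^*<\bar h<h^*+1$ such that $\bar h_i>F_i(\bar h)$ whenever $\bar h_i<M$.
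\end{Lem}
\begin{proof}
For $\varepsilon>0$, let $h^\varepsilon$ be the greatest fixed point in $[0,M]^V$ of the monotone map $x\mapsto\min(M,\max(0,F(x)+\varepsilon))$. By the Knaster--Tarski theorem and Lemma~\ref{lem:desc}(a), it exists, it is at least $h^*$, and it is nondecreasing in $\varepsilon$. Its limit $u$ as $\varepsilon\to0$ satisfies $u_i\le F_i(u)$ whenever $u_i>0$. So $u=h^*$ by Lemma~\ref{lem:desc}(b).

Take $\bar h=h^\varepsilon+\varepsilon$ with $\varepsilon$ small enough that $\bar h<h^*+1$. If $\bar h_i<M$, then $h^\varepsilon_i<M$, and hence $h^\varepsilon_i\ge F_i(h^\varepsilon)+\varepsilon$. Thus $\bar h_i>F_i(\bar h)$.
\end{proof}

\begin{Lem}\label{lem:thr}
Given $h^*$, the set $\{i:\val(i)\ge\lambda\}$, and a positional strategy of Player~0 securing $\lambda$ on it, can be found in $O(m+n\log n)$ time.
\end{Lem}
\begin{proof}
Sort the numbers $0$, $M$ and $h^*_i$ for $i\in V$. Some two consecutive ones, $\gamma<\gamma'$, differ by more than $U+1$. Let $H=\{i:h^*_i\ge\gamma'\}$.

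If $i\in H$, then $h^*_i\le F_i(h^*)$. So $h^*_i\le w'(i,j)+h^*_j$ holds for some outgoing arc if $i\in V_0$, and for all of them if $i\in V_1$. Such arcs stay in $H$, since $h^*_j\ge\gamma'-U>\gamma$. The cycles that they form have nonnegative $w'$-weight. By choosing them, Player~0 secures $\lambda$ on $H$.

If $i\notin H$, then $\bar h_i<\gamma+1<M$. So $\bar h_i>w'(i,j)+\bar h_j$ holds for some outgoing arc if $i\in V_1$, and for all of them if $i\in V_0$. Such arcs stay outside $H$, since $h^*_j<\bar h_j<\gamma+1+U<\gamma'$. The cycles that they form have negative $w'$-weight. Hence $\val(i)<\lambda$.
\end{proof}

\section{An $O(n^{\beta+2\alpha}mW^{\alpha})$-Time Algorithm by Recursive Halving}\label{sec:root}

Running $\descend(0,M)$ directly may take time proportional to $mM$. We find $h^*$ instead by repeatedly halving a box that contains it.

\subsection{Description of the Algorithm}

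The procedure $\halve(c,r,a,A,B)$ receives a \emph{centre} $c\in\mathbb Z^V$, a \emph{radius} $r\ge1$ which is a power of two, \emph{masses} $a\in\mathbb Q_{>0}^V$, and \emph{capacities} $A,B>0$. It works on the box $[c-2r,c+2r]$. We write $a(S)=\sum_{i\in S}a_i$.

\begin{Def}
A \emph{0-witness} of the call is a real vector $u<c+2r$ whose \emph{support} $S=\{i:u_i>c_i-2r\}$ satisfies
\[
u_i\le F_i(u)\ \text{ for all } i\in S,\qquad a(S)\le A .
\]
A \emph{1-witness} is a real vector $v>c-2r$ whose support $S=\{i:v_i<c_i+2r\}$ satisfies
\[
v_i>F_i(v)\ \text{ for all } i\in S,\qquad \sum_{i\in S}1/a_i\le B .
\]
\end{Def}

Witnesses occur only in the analysis. Let $R=8/5$, and note that
\begin{equation}\label{eq:eta}
\theta/R+(1-\theta)R=0.45+0.448=\eta .
\end{equation}
To \emph{clip} a vector $z$ means to replace it by $\min(c+r,\max(c-r,z))$.

\medskip
\noindent\textbf{Procedure} $\halve(c,r,a,A,B)$
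\begin{enumerate}
\item If $AB<1$, return $x$, where $x_i=c_i-r$ if $a_i>A$, and $x_i=c_i+r$ otherwise.
\item If $r\le4$, return $\descend(c-2r,c+2r)$, clipped.
\item Let $s=r/8$ and $x^0=c$.
\item For $k=1,\dots,4$, let $x^k=\halve(x^{k-1},s,a,\theta A,B)$.
\item For $k=5,\dots,8$, let $x^k=\halve(x^{k-1},s,a,A,\theta B)$.
\item Let $y=\halve(x^8,4s,a,A,B)$.
\item Let $a'_i=a_i/R$ if $y_i>x^8_i$, and $a'_i=Ra_i$ otherwise.
\item Let $z=\halve(y,4s,a',\eta A,\eta B)$, and return $z$, clipped.
\end{enumerate}

The idea is as follows. If the reduced capacity in Step~4 is never an obstacle for a given 0-witness, then Steps~4--6 make enough progress on it to survive any outcome of Step~8. Otherwise, most of its mass gathers near its top. Step~6 then moves that mass in the right direction, and Step~7 makes the witness light enough for Step~8.

\subsection{Correctness of the Algorithm}

\begin{Prop}\label{prop:halve}
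The call $\halve(c,r,a,A,B)$ returns an integer vector $x$ with $c-r\le x\le c+r$. Moreover, $u<x+r$ for every 0-witness $u$, and $v>x-r$ for every 1-witness $v$.
\end{Prop}
\begin{proof}
The first assertion is immediate. We prove the second by induction on $r$.

\emph{Return at Step~1.} If $a_i>A$, then $i$ is outside the support of $u$, so $u_i\le c_i-2r<x_i+r$. Also $v_i>c_i-2r=x_i-r$. If $a_i\le A$, then $1/a_i>B$, and the argument is symmetric.

\emph{Return at Step~2.} Let $h$ be the output of $\descend$. Lemma~\ref{lem:desc} gives $u\le h\le v$. If $h_i\le c_i+r$, then $x_i\ge h_i\ge u_i$. Otherwise $x_i+r=c_i+2r>u_i$. The argument for $v$ is symmetric.

\emph{Return at Step~8.} Fix a 0-witness $u$ with support $S$, and recall that $2r=16s$. It suffices to prove
\begin{equation}\label{eq:goal}
u<z+8s ,
\end{equation}
because clipping lowers $z_i$ only to $c_i+r$, and $u_i<c_i+2r$.

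Consider a recursive call with centre $p$, radius $\rho$ and output $p'$. Let $t$ be a real number with
\begin{equation}\label{eq:valid}
u<p+t\qquad\text{and}\qquad p+t-4\rho\ge c-16s .
\end{equation}
Define the \emph{window} $T(p,t,\rho)=\{i:u_i>p_i+t-4\rho\}$. By~\eqref{eq:valid}, it is contained in $S$. We have two facts.
\begin{enumerate}
\item[(i)] In every case, $u<p'+t+\rho$. Indeed, $p'\ge p-\rho$.
\item[(ii)] If the mass of $T(p,t,\rho)$, measured with the masses of that call, is at most its first capacity, then $u<p'+t-\rho$. Indeed, $u-t+2\rho$ is then a 0-witness of that call, with support $T(p,t,\rho)$, and the induction hypothesis applies.
\end{enumerate}
In particular, (ii) applies to the calls of Steps~5 and~6 whenever~\eqref{eq:valid} holds, because $a(S)\le A$.

\emph{The eight small calls.} We define numbers $t_k\ge(16-k)s$ with $u<x^k+t_k$, starting from $t_0=16s$. Suppose that $t_{k-1}$ is defined. Since $x^{k-1}\ge c-(k-1)s$, condition~\eqref{eq:valid} holds for the $k$-th call and every $t\ge t_{k-1}$. We choose $\tau_k\ge t_{k-1}$ as follows, and put $t_k=\tau_k-s$.

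For a call of Step~5, let $\tau_k=t_{k-1}$. Then $u<x^k+t_k$ by~(ii).

For a call of Step~4, let $\tau^*$ be the least $\tau\ge t_{k-1}$ with $a(T(x^{k-1},\tau,s))\le\theta A$. It exists because this mass is a nonincreasing, right-continuous step function of $\tau$ that is eventually zero. Let
\[
\tau_k=\min(\tau^*,\ t_{k-1}+2s).
\]
If $\tau_k=\tau^*$, then $u<x^k+t_k$ follows from~(ii) with $t=\tau^*$. Otherwise it follows from~(i) with $t=t_{k-1}$.

Say that call $k$ is \emph{raised} if $\tau_k>t_{k-1}$. At most four calls are raised, each by at most $2s$. Therefore $8s\le t_8\le16s$.

\emph{The call of Step~6.} We have $x^8\ge c-8s$ and $t_8\ge8s$. So~\eqref{eq:valid} holds with $t=t_8$ and $\rho=4s$, and~(ii) gives
\begin{equation}\label{eq:y}
u<y+t_8-4s .
\end{equation}

\emph{Case 1: no call is raised.} Then $t_8=8s$, so $u<y+4s$. Since $z\ge y-4s$, we obtain~\eqref{eq:goal}.

\emph{Case 2: some call is raised.} Let $k$ be the last one, and put
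\[
C=\{i:u_i\ge x^{k-1}_i+\tau_k-4s\}.
\]
For $\tau\in[t_{k-1},\tau_k)$ close enough to $\tau_k$, we have $C=T(x^{k-1},\tau,s)$ and $\tau<\tau^*$. Hence $C\subseteq S$ and $a(C)>\theta A$.

Each small call raises a coordinate by at most $s$, and no call after the $k$-th is raised. Thus
\[
x^{k-1}+\tau_k\ \ge\ x^k+t_k\ \ge\ \dots\ \ge\ x^8+t_8 .
\]
So $u_i\ge x^8_i+t_8-4s$ for every $i\in C$. Together with~\eqref{eq:y}, this gives $y_i>x^8_i$. Step~7 therefore divides all the masses in $C$ by $R$, and multiplies every other mass by at most $R$. By~\eqref{eq:eta},
\[
a'(S)\ \le\ a(C)/R+R\,\big(A-a(C)\big)\ \le\ \big(\theta/R+(1-\theta)R\big)A\ =\ \eta A .
\]
Finally, $u<y+12s$ by~\eqref{eq:y}, and $y\ge c-12s$. So~\eqref{eq:valid} holds for the call of Step~8 with $t=12s$ and $\rho=4s$. Its window has $a'$-mass at most $\eta A$, and~(ii) gives~\eqref{eq:goal}.

\emph{1-witnesses.} The argument for Step~8 used only that the defining inequality of a witness is invariant under adding a scalar. It did not use which four of the eight small calls have the reduced capacity. So it applies to a 1-witness after negating all vectors, replacing $(a,A)$ by $(1/a,B)$, and exchanging the roles of Steps~4 and~5. The vertices of $C$ then satisfy $y_i<x^8_i$, so Step~7 divides $1/a_i$ by $R$, as required.
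\end{proof}

\begin{Prop}\label{prop:box}
The box solution $h^*$ can be computed by one call $\halve(\cdot,r,1,n,n)$ for each $r=M/4,M/8,\dots,1$, plus $O(m)$ further time.
\end{Prop}
\begin{proof}
We maintain $0\le c-2r\le h^*\le c+2r\le M$, starting from $c=M/2$ and $r=M/4$. With unit masses and both capacities equal to $n$, the mass conditions always hold. So $h^*-\frac12$ is a 0-witness by Lemma~\ref{lem:desc}(a), and $\bar h$ is a 1-witness by Lemma~\ref{lem:bar}.

The output $x$ therefore satisfies $h^*-\frac12<x+r$ and $x-r<\bar h<h^*+1$. By integrality, $x-r\le h^*\le x+r$. This box lies inside the previous one, so we may continue with centre $x$ and radius $r/2$.

After the call with $r=1$, the vector $g=x+1$ satisfies $h^*\le g\le\min(M,h^*+2)$. By Lemma~\ref{lem:desc}(a) and~(b), each of $\descend(0,g)$ and $h^*$ is at least the other. Hence $\descend(0,g)$ returns $h^*$, and it does so in $O(m)$ time.
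\end{proof}

\subsection{Complexity of the Algorithm}

\begin{Prop}\label{prop:cost}
If $(\alpha,\beta)$ is admissible, then $h^*$ is computed in $O\big(m\,n^{\beta}(n^2W)^{\alpha}\big)$ time and $O(m+n\log(nW))$ space.
\end{Prop}
\begin{proof}
Let $P=AB$. Only calls with $P\ge1$ recurse, and $\eta^2>\theta$, so every call has $P\ge\theta$. We claim that the recursion tree of a call has at most
\[
L(r,P)=r^{\alpha}(P/\theta)^{\beta/2}
\]
leaves. For a leaf this holds because $L(r,P)\ge1$. Otherwise, by induction and~\eqref{eq:adm}, the number of leaves is at most
\[
L(r/2,P)+L(r/2,\eta^2P)+8L(r/8,\theta P)\ \le\ L(r,P).
\]
Every inner node has ten children, and every node costs $O(m)$ apart from its recursive calls. So a call with $A=B=n$ costs $O(m\,n^\beta r^\alpha)$. Summing over the radii in Proposition~\ref{prop:box} gives the time bound.

The recursion has depth $O(\log M)$ and stores $O(n)$ numbers per level. Along a branch, every change of $a$, $A$ or $B$ multiplies $P$ by at most $\eta^2$. There are thus $O(\log n)$ changes, and these rationals have $O(\log n)$ bits. The centre of a child is within $3r/2$ of that of its parent, and the radius at least halves, so all coordinates are $O(M)$. Hence every number fits in $O(1)$ words.
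\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:root}]
Since~\eqref{eq:adm} is strict, some pair $(\alpha',\beta)$ with $\alpha'<\alpha$ is admissible. As in~\cite{BC11}, we perform a binary search on $\mathcal S_n$.

A subproblem consists of a union of classes $X$ and an interval of $\mathcal S_n$ containing its values. Take the median $\lambda$ of the interval, the upper one in case of a tie. By Lemma~\ref{lem:class}, Proposition~\ref{prop:cost} and Lemma~\ref{lem:thr}, applied to $\Gamma[X]$, we can split $X$ into $\{\val\ge\lambda\}$ and $\{\val<\lambda\}$. We recurse on the nonempty parts. When a single candidate $\lambda$ remains, $X$ is a class. One more run on $\Gamma[X]$ at $\lambda$, and one on its dual at $-\lambda$, then give optimal strategies in $X$. These combine into optimal strategies in $\Gamma$ by Lemma~\ref{lem:class}.

The search has $O(\log(nW))$ levels, and the sub-arenas on one level are disjoint. A candidate is indexed by its integer part and its position in the Farey sequence, so it is found in $O(n^2)$ time and constant space. This cost is negligible, because~\eqref{eq:adm} forces $\theta^{\beta/2}<\frac12$ and hence $\beta>4$. The total time is
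\[
O\big(m\,n^\beta(n^2W)^{\alpha'}\log(nW)\big)=O\big(n^{\beta+2\alpha}mW^\alpha\big).
\]

It remains to check the four pairs. The entries below are rounded up.
\begin{center}
\begin{tabular}{|c|ccc|c|}
\hline
$(\alpha,\beta)$ & $2^{-\alpha}$ & $2^{-\alpha}\eta^\beta$ & $8^{1-\alpha}\theta^{\beta/2}$ & sum\\
\hline
$(1/2,17)$ & 0.7072 & 0.1136 & 0.1734 & 0.9942\\
$(1/4,24)$ & 0.8409 & 0.0636 & 0.0924 & 0.9969\\
$(1/8,30)$ & 0.9171 & 0.0364 & 0.0447 & 0.9982\\
$(1/64,47)$ & 0.9893 & 0.0064 & 0.0035 & 0.9992\\
\hline
\end{tabular}
\end{center}
All four sums are below one.
\end{proof}

\section{An $O\big(nW\sum_i\deg(i)\,q(i)\big)$-Time Algorithm by Truncated Farey Scans}\label{sec:den}

The algorithm of~\cite{CR15} scans $\mathcal S_n$ in increasing order and starts each Value-Iteration from the previous energy-levels. We scan $\mathcal S_Q$ instead, in both the game and its dual, and we double $Q$ only for the vertices that need it.

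\begin{Lem}\label{lem:scan}
Let $1\le Q\le2n$, and let $X$ be a union of classes that induces $m_X$ arcs. In $O(nWQ\,m_X)$ time and linear space, one can find all $i\in X$ with $q(i)\le Q$, together with their values and classes.
\end{Lem}
\begin{proof}
We work in $\Gamma[X]$, as Lemma~\ref{lem:class} allows. For $\lambda=N/D\in\mathcal S_Q$ in increasing order, compute $f_\lambda$ by Value-Iteration. The first run starts from zero. Each later run starts from the previous result, rounded up to multiples of $1/D$. This vector is at most $f_\lambda$, because $f_\lambda$ is nondecreasing in $\lambda$ and its finite entries are such multiples. So Proposition~\ref{prop:vi} applies.

No entry decreases during the scan, and each lifting adds at least $1/Q$. Each vertex is therefore lifted at most $2nWQ+1$ times in total. There are $O(Q^2W)=O(nWQ)$ runs, each with an overhead of $O(m_X)$. This gives the time bound.

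The last $\lambda$ with $f_\lambda(i)<\infty$ is the largest element of $\mathcal S_Q$ that is at most $\val(i)$. The same scan in the dual game yields the smallest element of $\mathcal S_Q$ that is at least $\val(i)$. The two coincide exactly when $q(i)\le Q$, and then both equal $\val(i)$. The first scan already groups these vertices by value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:den}]
Start with $X=V$. For $Q=1,2,4,\dots$, apply Lemma~\ref{lem:scan} and delete from $X$ the vertices found, until $X$ is empty. At the start of phase $Q$ we have $X=\{i:q(i)>Q/2\}$. This is a union of classes, and it is nonempty only if $Q<2n$.

Vertex $i$ takes part only in the phases with $Q<2q(i)$, and these values of $Q$ sum to less than $4q(i)$. Since $m_X\le\sum_{i\in X}\deg(i)$, all the phases together take $O\big(nW\sum_i\deg(i)\,q(i)\big)$ time.

Finally, let $C$ be a class whose value $\lambda$ has denominator $D$. Run Value-Iteration from zero on $\Gamma[C]$ at $\lambda$, and on its dual at $-\lambda$. By Proposition~\ref{prop:vi}, this gives optimal strategies in $C$ in $O(nWD\,m_C)$ time. Summed over the classes, this is within the bound. Lemma~\ref{lem:class} completes the proof.
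\end{proof}

\begin{Rem}\label{rem:gap}
Theorem~\ref{thm:den} does not follow from the count of liftings in~\cite{CR16}. Let all vertices belong to Player~0 and carry a loop of weight zero. Let all other weights be nonpositive, with one of them equal to $-W$. Every value is $0$, so Theorem~\ref{thm:den} gives $O(nmW)$. The algorithm of~\cite{CR16} runs Value-Iteration on the weights $nw-1$, from zero up to a cap of order $n^2W$. The loops limit each lifting to one unit, so it takes $\Omega(n^2mW)$ time.
\end{Rem}

\section{Conclusion}\label{sec:con}

A recursion with ten calls per node solves the Value Problem and Optimal Strategy Synthesis in $O(n^{18}m\sqrt W)$ time, and gives smaller powers of $W$ at the price of larger powers of $n$. Truncated Farey scans solve both problems in the time known for EGs whenever the values have bounded denominators.

The exponents in Theorem~\ref{thm:root} are large because a reduced call lowers the product of the capacities only by a factor $\theta$ or $\eta^2$. A sequence of calls with a greater reduction would widen the range in which the bound is the best available. Whether $O(nmW)$ time suffices for arbitrary denominators remains open.

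\end{document}
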